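# An Equivalence between Dual Heuristic Programming and the Kinematic Dynamo

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dual Heuristic Programming (DHP) learns the gradient of the cost-to-go function with a vector-valued critic. Its failures are usually blamed on function approximation, because it is believed to converge when the critic is perfect. We show that this belief is false in general, and determine when it holds.**

**In continuous time with additive noise, the curl of a perfect DHP critic obeys the induction equation of a magnetic field. DHP with a greedy policy converges to the optimum exactly when this field decays. Consequently it converges from every initial critic on smooth bounded problems with at most two state variables, convex or not. With three or more, it can diverge exponentially, and it can have zero error at every state while its policy is suboptimal.**

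**We then correct the target. For every bootstrapping parameter λ, every dimension and every function approximator, the corrected algorithm reaches the global optimum to within a bound proportional to its fitting error.**

***Index Terms*—Adaptive Dynamic Programming, Dual Heuristic Programming, Value-Gradient Learning, Global Convergence, Kinematic Dynamo**

## I. Introduction

Adaptive Dynamic Programming (ADP) seeks a policy $\pi$ that minimises

$$J^\pi(x_0)=\Big\langle\sum_{t\ge0}\gamma^tU(x_t,u_t)\Big\rangle,\qquad u_t=\pi(x_t),\quad x_{t+1}=f(x_t,u_t,\xi_t).$$

Here $x_t\in\mathbb R^n$, the noises $\xi_t$ are independent and identically distributed, $0<\gamma<1$, and $\langle\cdot\rangle$ denotes expectation. We write $J^*$ for the optimal cost-to-go.

DHP [2] learns $\nabla J^*$ with a vector critic $G(x)$. Fairbank, Alonso and Prokhorov [1] study the family VGL(λ), in which DHP is the case $\lambda=0$. They prove that a weighted form of VGL(1) is backpropagation through time (BPTT), and that other members can diverge with a restricted critic. Their starting point, which is the usual one in the field, is that ADP converges if the critic is learned perfectly at every state.

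For DHP, the proofs behind this statement, such as [3], [4], differentiate an iteration on scalar functions. They therefore cover only critics that are exact gradients at every iteration. The output of a vector network is generally not a gradient, as has long been recognised. We determine what happens to the part that is not.

1. **Equivalence (Theorem 1).** A perfect continuous-time DHP critic converges to $\nabla J^*$ if and only if its curl tends to zero. The optimum is stable or unstable according as the dynamo growth rate of the optimal closed loop is below or above the discount rate.
2. **Global convergence (Theorem 2).** DHP converges from every initial critic if $n\le2$. It also does so in any dimension if $\bar v^2<4\nu\rho$, where $\bar v$ bounds the plant's speed, $\nu$ is the noise level and $\rho$ is the discount rate.
3. **Failure (Theorem 3).** For every $n\ge3$, DHP can diverge with $\bar v^2/(\nu\rho)$ bounded by a constant depending only on $n$. It can also have exact fixed points that are not optimal. Proposition 1 gives a discrete-time failure that applies to neural networks and to every $\lambda<1$.
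4. **A correction (Theorem 4).** A modified target removes the instability. It gives a global performance bound for arbitrary vector critics, with no assumption of convexity, noise or contracting dynamics.

Earlier divergence examples for DHP [1], [5] use restricted critics. The analyses of gradient errors in [6]–[8] use scalar critics, which have no curl. The spurious solutions in [9] solve Bellman's equation itself, whereas in our setting that equation has a unique bounded solution. We know of no earlier stability criterion, or global error bound valid for all discount factors, for critics that are not gradients.

Several of our tools are classical. The action of noisy flows on differential forms is treated in [10]. The two decay estimates in Theorem 2 adapt Zeldovich's planar anti-dynamo argument [11] and the energy bounds of Backus and Childress (see [12]). Lemma 4 is an instance of Roberts' periodic dynamo [13], and Proposition 1 uses the flux doubling of the Vainshtein–Zeldovich rope (see [10]). The gradient of a Hamilton–Jacobi equation is treated as a conservation law in [14]. The proof of Theorem 4 builds on the analysis of λ-policy iteration [15], [16].

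Section II defines the algorithms. Section III proves the equivalence and the convergence theorem. Section IV gives the examples, Section V gives the corrected algorithm, and Section VI concludes.

## II. The DHP and VGL(λ) Algorithms

Subscripts $x,u,p$ denote partial derivatives, with the usual convention for Jacobians. The norm $\|\cdot\|$ is the supremum norm.

### A. Targets

For a policy $\pi$ and a trajectory from $x_0=x$, the expected VGL(λ) target of [1] is

$$G'(x)=\sum_{t\ge0}(\gamma\lambda)^t\Big\langle\nabla_x\big[U(x_t,\pi(x_t))\big]+\gamma(1-\lambda)\Big(\frac{\partial x_{t+1}}{\partial x}\Big)^TG(x_{t+1})\Big\rangle.\tag{1}$$

Write $x'=f(x,u,\xi)$. An unconstrained greedy action makes $U_u+\gamma\langle f_u^TG(x')\rangle$ vanish. When $u$ is scalar, we take a greedy action to be a minimiser of the antiderivative of this expression in $u$. With a greedy action, the DHP target is

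$$G'(x)=U_x+\gamma\langle f_x^TG(x')\rangle.\tag{2}$$

A *perfect* critic is updated by $G\leftarrow G+\alpha(G'-G)$ at every state.

### B. Continuous Time

As in [1], [17], the greedy policy becomes explicit for a small time step $h$. Let $x'=x+hF(x,u)+\sqrt{2\nu h}\,\xi$, with $\xi$ standard normal. Let the cost per step be $hU$, and let $\gamma=e^{-\rho h}$, where $\nu,\rho>0$. Define

$$H(x,p)=\min_u\,[U(x,u)+p\cdot F(x,u)].$$

The greedy action attains this minimum at $p=G(x)$, and the resulting velocity is $v=H_p(x,G)$. The first-order term of (2) in $h$ gives

$$\partial_\tau G=\nu\Delta G-\rho G+H_x(x,G)+(v\cdot\nabla)G,\tag{3}$$

where one update advances the learning time $\tau$ by $\alpha h$. We take (3) as the definition of continuous-time DHP with a perfect critic.

### C. Assumptions

For continuous-time problems we assume the following.

- The action set is compact. The functions $F$ and $U$ are bounded and continuous, with bounded continuous $x$-derivatives, and $|F|\le\bar v$.
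- The minimiser defining $H$ is unique, and $H$ is smooth.
- Each derivative of $H$ is bounded when $p$ is bounded, and $H_{xp}$ and $H_{pp}$ are bounded everywhere.

By standard theory [18], $J^*$ is then the unique bounded solution of

$$\nu\Delta J^*-\rho J^*+H(x,\nabla J^*)=0,\tag{4}$$

and all its derivatives are bounded. Put $G^*=\nabla J^*$ and $v^*=H_p(x,G^*)$. Differentiating (4) shows that $G^*$ is a steady solution of (3).

Initial critics lie in $C^1$, which here means the fields that are bounded and uniformly continuous together with their first derivatives. The semilinear equation (3) has a unique local solution in this space, smooth for $\tau>0$ [19]. The estimates in Lemma 2 make it global.

Our examples use the sigmoidal greedy policy of [1], [17]. For $u\in[-1,1]^n$ and $\theta>0$, let

$$F=d(x)+\theta u,\qquad U=\ell(x)+\theta\sum_i\int_0^{u_i}\operatorname{artanh}s\,ds.\tag{5}$$

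Then $H=\ell+d\cdot p-\theta\sum_i\ln\cosh p_i$, and the greedy action is $u_i=-\tanh G_i$.

## III. The Relationship of DHP to the Kinematic Dynamo

We derive the equation for the curl in Section III-A, and show in Section III-B that the curl controls the whole error. The two theorems follow in Sections III-C and III-D.

### A. The Induction Equation

Let $W=\operatorname{curl}G$ be the antisymmetric matrix $W_{ik}=\partial_iG_k-\partial_kG_i$. Put $|W|^2=\sum_{i<k}W_{ik}^2$, so that $|W^Tv|\le|W||v|$.

*Lemma 1:* Equation (3) is the same as

$$\partial_\tau G=\nu\Delta G-\rho G+\nabla[H(x,G(x))]+W^Tv.\tag{6}$$

Consequently

$$\partial_\tau W=\nu\Delta W+\operatorname{curl}(W^Tv)-\rho W.\tag{7}$$

*Proof:* We have $\partial_k[H(x,G)]=H_{x_k}+\sum_iv_i\partial_kG_i$ and $(W^Tv)_k=\sum_iv_i(\partial_iG_k-\partial_kG_i)$. Adding these gives the last two terms of (3). Taking the curl of (6) gives (7). ■

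For $n=3$ and $B=\nabla\times G$, equation (7) reads

$$\partial_\tau B=\nu\Delta B+\nabla\times((-v)\times B)-\rho B.$$

Apart from the uniform damping $\rho$, this is the equation of a magnetic field in a conducting fluid of velocity $-v$. The noise level plays the part of resistivity. The *kinematic dynamo problem* asks whether a prescribed flow makes such a field grow.

Consider (7) with $\rho=0$ and the fixed velocity $v^*$. Its *dynamo growth rate* $\Lambda$ is the infimum of the numbers $s$ for which there is a constant $C$ such that

$$\|W(\tau)\|\le Ce^{s\tau}\|a\|_{C^1}\quad\text{for all }\tau\ge0,\text{ whenever }W(0)=\operatorname{curl}a.$$

### B. Lemmas about the Critic Error

Let $D=G-G^*$. By (4) and (6),

$$\partial_\tau D=\nu\Delta D-\rho D+\nabla(b\cdot D)+L,\tag{8}$$

where $b=\int_0^1H_p(x,G^*+sD)\,ds$ and $L=W^Tv$. The linearisation at $G^*$ also has the form (8), with $b=v^*$ and $L=(\operatorname{curl}D)^Tv^*$. In both cases $|b|\le\bar v$.

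We use the maximum principle for bounded solutions with bounded drift, and the heat kernel estimate

$$\|\nabla e^{s\nu\Delta}g\|\le(\pi\nu s)^{-1/2}\|g\|\tag{9}$$

for scalar $g$.

*Lemma 2:* For the error equation and for its linearisation, there is a constant $C$ such that $\|D(\tau+s)\|\le e^{Cs}\|D(\tau)\|$ and $\|D(\tau+1)\|_{C^1}\le C\|D(\tau)\|$.

*Proof:* By (3),

$$\partial_\tau D=\nu\Delta D-\rho D+(v\cdot\nabla)D+c,$$

where $c=H_x(x,G)-H_x(x,G^*)+((v-v^*)\cdot\nabla)G^*$. The assumptions give $|c|\le C|D|$. The linearised equation has the same form and bound.

The maximum principle, applied to each directional component, gives the first claim. Duhamel's formula and (9) then give, for $0<s\le1$,

$$\|\nabla D(\tau+s)\|\le Cs^{-1/2}\|D(\tau)\|+C\int_0^s(s-r)^{-1/2}\|\nabla D(\tau+r)\|\,dr.$$

The singular Gronwall inequality [19, Sec. 7.1] gives the second claim. ■

The next estimate involves no derivatives of the model.

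*Lemma 3:* Fix $0<\rho'<\rho$ and $\tau>0$, and write $[g]=\sup_{0\le s\le\tau}e^{\rho's}\|g(s)\|$. A solution of (8) with $|b|\le\bar v$ satisfies

$$[D]\le\Big(2+\frac{4\bar v^2}{\nu(\rho-\rho')}\Big)\Big(\|D(0)\|+\frac{[L]}{\rho-\rho'}\Big).$$

*Proof:* Define a vector field $E$ and a scalar $\phi$ by

$$\begin{aligned}\partial_\tau E&=(\nu\Delta-\rho)E+L,&E(0)&=D(0),\\ \partial_\tau\phi&=(\nu\Delta-\rho)\phi+b\cdot D,&\phi(0)&=0.\end{aligned}$$

Duhamel's formula gives $D=E+\nabla\phi$ and $[E]\le\|D(0)\|+[L]/(\rho-\rho')$. Substituting for $D$,

$$\partial_\tau\phi=\nu\Delta\phi+b\cdot\nabla\phi-\rho\phi+b\cdot E.$$

The maximum principle therefore gives $[\phi]\le\bar v[E]/(\rho-\rho')$.

To bound $\nabla\phi$, put $k=4\bar v^2/\nu$ and write

$$\partial_\tau\phi=(\nu\Delta-\rho-k)\phi+k\phi+b\cdot D.$$

Since $\int_0^\infty e^{-ks}(\pi\nu s)^{-1/2}ds=1/(2\bar v)$, estimate (9) gives

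$$[\nabla\phi]\le\frac{2\bar v}{\nu}[\phi]+\frac12[D].$$

Hence $[D]\le2[E]+(4\bar v/\nu)[\phi]$, and the lemma follows. ■

### C. The Equivalence

*Theorem 1:* Consider continuous-time DHP with a perfect critic and a greedy policy.

(a) For every initial critic, $\|G(\tau)-G^*\|\to0$ if and only if $\|W(\tau)\|\to0$.

(b) If $\Lambda<\rho$, then $G^*$ is locally exponentially stable in $C^1$. If $\Lambda>\rho$, then it is unstable.

*Proof:* (a) Since $\operatorname{curl}G^*=0$, Lemma 2 gives $\|W(\tau+1)\|\le C\|D(\tau)\|$. In the other direction, Lemma 3 gives

$$\|D(\tau)\|\le C\Big(e^{-\rho'\tau}\|D(0)\|+\sup_{s\le\tau}e^{-\rho'(\tau-s)}\|W(s)\|\Big).\tag{10}$$

The right-hand side tends to zero if $\|W\|$ does.

(b) Equation (8) differs from its linearisation by

$$\nabla\big(H(x,G^*+D)-H(x,G^*)-v^*\cdot D\big)+(\operatorname{curl}D)^T(v-v^*).$$

For small $D$, this is $O(\|D\|_{C^1}^2)$ in supremum norm. By (9), the time-one map on $C^1$ is therefore $D\mapsto\mathcal AD+O(\|D\|_{C^1}^2)$, where $\mathcal A$ is the linearised time-one map.

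For any such map of a Banach space, the origin is exponentially stable if $\mathcal A$ has spectral radius below one, and unstable if the spectral radius exceeds one [19, Sec. 5.1].

The curl of a linearised solution solves (7) with velocity $v^*$. If $\Lambda<\rho$, choose $0<\rho'<\min(\rho,\rho-\Lambda)$. Then $[L]\le C\|D(0)\|_{C^1}$ uniformly in $\tau$. Lemmas 3 and 2 give $\|\mathcal A^k\|\le Ce^{-\rho'k}$, so the spectral radius is below one.

If the spectral radius is at most one, linearised solutions and their curls grow more slowly than every exponential, uniformly in the initial data. Thus $\Lambda\le\rho$. So $\Lambda>\rho$ forces a spectral radius above one. ■

The reduction also works in reverse. Any flow with bounded derivatives of all orders, including order zero, is an optimal closed loop: take it as $d$ in (5) with $\ell=0$, so that $J^*=0$ and $v^*=d$.

### D. Global Convergence

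*Theorem 2:* Let $\rho_0=\rho$ if $n\le2$, and $\rho_0=\rho-\bar v^2/(4\nu)$ otherwise. For every initial critic and every $0<\rho'<\rho_0$,

$$\|G(\tau)-\nabla J^*\|=O(e^{-\rho'\tau}).$$

*Proof:* By (10), it suffices to show that $\|W(\tau)\|=O(e^{-\rho'\tau})$. We use only $|v|\le\bar v$, so the changes in the greedy policy do not matter. For $n=1$ we have $W=0$.

For $n\ge2$, fix a point $x_0$ and let $\psi(x)=\exp(-\eta\sqrt{1+|x-x_0|^2})$. Then $|\nabla\psi|\le\eta\psi$ and $\Delta\psi\le\eta^2\psi$.

If $n=2$, equation (7) for $w=W_{12}$ is

$$\partial_\tau w=\nu\Delta w+\operatorname{div}(vw)-\rho w.$$

Multiplying by $\psi\operatorname{sign}w$ and using Kato's inequality gives

$$\frac d{d\tau}\int\psi|w|\le\int(\nu\Delta\psi-v\cdot\nabla\psi-\rho\psi)|w|\le(\nu\eta^2+\bar v\eta-\rho)\int\psi|w|.$$

For general $n$, let $j_k=\sum_i\partial_iW_{ik}$, so that $\Delta W=\operatorname{curl}j$. Put $y=j+W^T\nabla\ln\psi$. Integration by parts gives

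$$\begin{aligned}\frac12\frac d{d\tau}\int\psi|W|^2+\rho\int\psi|W|^2&=-\int\psi\,y\cdot\big(\nu y+W^T(v-\nu\nabla\ln\psi)\big)\\&\le\frac{(\bar v+\nu\eta)^2}{4\nu}\int\psi|W|^2.\end{aligned}$$

In either case, taking $\eta$ small shows that

$$N(\tau):=\sup_{x_0}\int_{|x-x_0|\le1}|W(\tau)|=O(e^{-\rho'\tau}).$$

Finally, apply Duhamel's formula to (7) on an interval of length $\delta$. By (9) and the Gaussian decay of the heat kernel,

$$\|W(\tau)\|\le C_\delta N(\tau-\delta)+C\sqrt\delta\sup_{\tau-\delta\le s\le\tau}\|W(s)\|,$$

with $C$ independent of $\delta$. Choose $\delta$ so that $C\sqrt\delta\,e^{\rho'\delta}\le1/2$. Multiplying by $e^{\rho'\tau}$ and taking suprema bounds $[W]$ uniformly in $\tau$. ■

### E. Discussion

The conditions of Theorem 2 place no limit on how fast neighbouring trajectories separate. The derivatives computed by BPTT may grow exponentially along a trajectory while DHP converges globally. The reason is that the gradient part of the error has a scalar potential, which obeys a maximum principle.

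A scalar critic has $W=0$, so it always converges in this idealised setting. The scalar and vector critics that [1] offers as alternatives therefore have different stability properties, as we now show.

## IV. Example Analytical Problems

### A. A Periodic Dynamo

Let

$$Z(x)=(\sin x_3+\cos x_2,\ \sin x_1+\cos x_3,\ \sin x_2+\cos x_1).$$

We include a proof of the following case of the periodic dynamo of [13], because we need its eigenvalue to be real.

*Lemma 4:* There are $\sigma>0$, $z>0$ and a smooth real periodic field $a$, whose period is a multiple of $2\pi$, such that $B=\nabla\times a\ne0$ and

$$zB=\Delta B+\sigma\nabla\times(Z\times B).\tag{11}$$

*Proof:* Take $\sigma$ small, with $q=\sigma^2/2$ the reciprocal of an integer. Seek $B=e^{iqx_3}(\beta+\beta'(x))$, where $\beta$ is constant and $\beta'$ is $2\pi$-periodic with mean zero. Write $\hat x_j$ for the coordinate vectors, a bar for the spatial mean, and $\Pi$ for removal of the mean. With $\nabla_q=\nabla+iq\hat x_3$, equation (11) becomes

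$$(z+q^2)\beta=iq\sigma\,\hat x_3\times\overline{Z\times\beta'},\tag{12}$$

$$(z-\nabla_q^2)\beta'-\sigma\Pi\,\nabla_q\times(Z\times\beta')=\sigma\nabla_q\times(Z\times\beta).\tag{13}$$

For $|z|\le\sigma^4$, the operator on the left of (13) is $-\Delta+O(\sigma)$, as a map from mean-zero $H^2$ to mean-zero $L^2$. It is therefore invertible, holomorphically in $z$. Since $\operatorname{div}Z=0$ and $-\Delta Z=Z$,

$$\beta'=\sigma(\beta\cdot\nabla)Z+O(\sigma^2|\beta|).$$

Direct calculation gives $\overline{Z\times\partial_jZ}=-\hat x_j$. With $z=\sigma^4\zeta$, equation (12) is thus the $3\times3$ system

$$(\zeta+\tfrac14)\beta+\tfrac i2\,\hat x_3\times\beta+O(\sigma)\beta=0.$$

At $\sigma=0$ its determinant is $(\zeta+\frac14)(\zeta+\frac34)(\zeta-\frac14)$. By Rouché's theorem, for small $\sigma$ there is exactly one root with $|\zeta-\frac14|<\frac18$.

The rigid motion $g(x)=(x_1+\pi,-x_2,\pi-x_3)$ satisfies $Z(g(x))=QZ(x)$, where $Q=\operatorname{diag}(1,-1,-1)$. Hence the complex conjugate of $QB(g(x))$ is a solution of the same form with the conjugate eigenvalue. The root is therefore real and positive.

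Taking the divergence of (11) gives $(z-\Delta)\operatorname{div}B=0$, so $\operatorname{div}B=0$. Also, $B$ has period $2\pi/q$ and mean zero, so it is the curl of a periodic field. Its real or imaginary part proves the lemma. ■

For $n>3$, extend $Z$ and $a$ by zero components, with no dependence on the extra variables. Then $W_0=\operatorname{curl}a$ is an eigenfield of (7) with eigenvalue $z$, when $\nu=1$, $\rho=0$ and $v=v_0:=-\sigma Z$.

### B. Divergence and False Solutions with a Perfect Critic

*Theorem 3:* For each $n\ge3$ there is a constant $R$ such that the following hold for all $\nu,\rho>0$.

(a) There are a periodic drift $d$ and $\theta>0$ in (5), with $\bar v^2\le R\nu\rho$, on which DHP diverges for every smooth cost $\ell$ of the same period. More precisely, $\|G(\tau)\|\ge ce^{\rho\tau}$ for some $c>0$ and all large $\tau$, for a set of initial critics that is open among periodic $C^1$ fields and has $G^*$ in its closure.

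(b) There is a smooth periodic problem of the form (5) for which (3) has a smooth periodic steady solution whose greedy policy is strictly suboptimal from every state.

*Proof:* The change of variables $(x,\tau)\mapsto(Kx,\nu K^2\tau)$ turns (7) into the same equation with noise $1$, discount rate $\rho/(\nu K^2)$ and velocity $v/(\nu K)$. We start in these units.

(a) Let $\mathcal Y$ be the closure, in supremum norm, of the curls of smooth fields of period $2\pi/q$. For a periodic velocity $v$, which may depend on time, let $M_v$ be the solution operator of (7) on $\mathcal Y$ over a unit interval, with $\rho=0$. Duhamel's formula and (9) give

$$\|M_v-M_{v_0}\|\le C\sup|v-v_0|\quad\text{when }\sup|v-v_0|\le1.$$

The operator $M=M_{v_0}$ is compact, by parabolic smoothing, and has the eigenvalue $e^z>1$. Choose $r\in(1,e^z)$ so that no eigenvalue has modulus $r$. Split $\mathcal Y=\mathcal Y_+\oplus\mathcal Y_-$ along the spectrum outside and inside this circle. There are $\delta>0$ and an equivalent norm $|y|=\max(|y_+|,|y_-|)$ such that

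$$|My_+|\ge(r+2\delta)|y_+|,\qquad|My_-|\le(r-2\delta)|y_-|.$$

Choose $\theta_0>0$ so that $\sup|v-v_0|\le\theta_0$ implies $|M_v-M|\le\delta$. For $y$ in the open cone $\mathcal C=\{|y_+|>|y_-|\}$, we then have

$$|(M_vy)_+|\ge(r+\delta)|y|,\qquad|(M_vy)_-|\le(r-\delta)|y|.$$

Every such $M_v$ therefore preserves $\mathcal C$ and expands its elements by at least $r$.

Now choose $K$ so that $\rho/(\nu K^2)=\frac12\ln r$, and put

$$d(x)=\nu Kv_0(Kx),\qquad\theta=\nu K\theta_0/\sqrt n.$$

The speed is $O(\nu K)=O(\sqrt{\nu\rho})$, which defines $R$. Whatever the critic and the cost, the rescaled greedy velocity is within $\theta_0$ of $v_0$.

If the rescaled initial curl lies in $\mathcal C$, its norm after $k$ rescaled time units is thus at least a constant times $r^k\cdot r^{-k/2}$. In the original units this is growth at rate $\rho$, and Lemma 2 transfers it to $\|G\|$.

The condition on the initial curl is open. It holds for $G^*(x)+\eta a(Kx)$ for every $\eta\ne0$, since $W_0\in\mathcal Y_+$.

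(b) Choose $K$ so that $\nu K^2z=\rho$. Put $v(x)=\nu Kv_0(Kx)$ and $G(x)=a(Kx)$. By Lemma 4, the periodic field $\nu\Delta G-\rho G+W^Tv$ has zero curl. After adding a constant vector to $G$ it also has zero mean, and so equals $\nabla\chi$ for a periodic $\chi$. For any $\theta>0$, define

$$d=v+\theta\tanh G,\qquad\ell=-\chi-d\cdot G+\theta\sum_i\ln\cosh G_i,$$

with $\tanh$ applied componentwise. Then $H_p(x,G)=v$ and $H(x,G)=-\chi$, so the right-hand side of (6) vanishes.

Let $\pi=-\tanh G$. Itô's formula and (4) give

$$J^\pi(x)-J^*(x)=\Big\langle\int_0^\infty e^{-\rho t}\big[U+F\cdot G^*-H(\cdot,G^*)\big](x_t,\pi(x_t))\,dt\Big\rangle.$$

The integrand is nonnegative, and is positive wherever $G\ne G^*$. That set is open and nonempty, because $\operatorname{curl}G\ne0$. The noise reaches it with positive probability from every state. ■

### C. A Discrete-Time Problem for Neural Networks and Every λ < 1

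Identify the state space with the closed unit disc in $\mathbb C$, and let

$$f(x,u,\xi)=e^{i(u+\xi)}x^2,\qquad u\in[-1,1].$$

Here $\xi$ is any random angle in $[0,2\pi)$, possibly constant. Let $U$ be any smooth cost, and let $\gamma>1/2$. For a continuous critic, let $c(G)=\oint G\cdot dx$ be its circulation around the unit circle.

*Proposition 1:* (a) The greedy DHP target satisfies $c(G')=2\gamma\,c(G)$.

(b) Let $\pi$ be any $C^1$ policy, and suppose that $\lambda<1$ and $c(G)\ne0$. If (1) converges in $L^1$ on the circle, then $2\gamma\lambda<1$ and

$$\frac{c(G')}{c(G)}=\frac{2\gamma(1-\lambda)}{1-2\gamma\lambda}\ge2\gamma.$$

*Proof:* (a) Let $\Psi(\omega)$ be an antiderivative of the tangential component of $G$ at $e^{i\omega}$, so that $\Psi(\omega+2\pi)=\Psi(\omega)+c(G)$. The greedy action attains

$$Y(\omega)=\min_{|u|\le1}\big[U(e^{i\omega},u)+\gamma\langle\Psi(2\omega+u+\xi)\rangle\big].$$

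The function $Y$ is Lipschitz. Wherever it is differentiable, its derivative is the tangential component of (2). Hence $c(G')=Y(2\pi)-Y(0)=2\gamma c(G)$.

(b) The gradient terms in (1) have zero circulation. The map $x\mapsto x_{t+1}$ has degree $2^{t+1}$ on the circle. So the $t$-th term of (1) has circulation $2\gamma(1-\lambda)(2\gamma\lambda)^tc(G)$. Summing proves the claim. ■

Suppose that an approximator fits each target to within $\eta$. Then $|c(G_{k+1})|\ge2\gamma|c(G_k)|-2\pi\eta$. The critics diverge as soon as $|c(G_k)|>2\pi\eta/(2\gamma-1)$, whatever the architecture.

Accuracy is not even needed for a network with a linear output layer and input-to-output shortcut connections, as used in [1]. Suppose that each target is fitted by least squares, uniformly on the circle. Stationarity in the shortcut weights gives $\int(G_{k+1}-G'_k)x^T\,d\omega=0$. The antisymmetric part of this equation says that $c(G_{k+1})=c(G'_k)$. Every initial network with nonzero circulation then diverges.

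This plant is two-to-one, so it is not a flow, and there is no conflict with Theorem 2.

## V. Conservative Value-Gradient Learning

Deleting the term $W^Tv$ from (6) puts the equation in conservation form. Lemma 3 then applies with $L=0$, so every solution converges exponentially to $G^*$, in every dimension. We now make the corresponding change in discrete time, for every $\lambda$ and with an imperfect critic.

### A. The Algorithm

Let the state space be convex, with nonempty interior, and let $U$ be bounded. The assumptions of Section II-C are no longer needed. We assume that the functions below are measurable and that the minima are attained.

For a continuous critic $G$, define its expected integral along one transition:

$$\Gamma_G(x,u)=\Big\langle\int_0^1G(x+s(x'-x))\cdot(x'-x)\,ds\Big\rangle.$$

Write $(PV)(x,u)=\langle V(x')\rangle$. If $G=\nabla V$, then $\Gamma_G=PV-V$. For $\lambda\in[0,1]$, put

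$$\kappa=\frac{\gamma(1-\lambda)}{1-\gamma\lambda},\qquad\text{so that}\qquad\gamma-\kappa=\gamma\lambda(1-\kappa),\quad(1-\kappa)(1-\gamma\lambda)=1-\gamma.\tag{14}$$

**Algorithm 1.** Conservative VGL(λ), iteration $k$.

1. Choose $\pi_k(x)\in\arg\min_u[U(x,u)+\gamma\Gamma_{G_k}(x,u)]$.
2. Along trajectories of $\pi_k$ from $x$, let $m_k(x)=\big\langle\sum_{t\ge0}(\gamma\lambda)^t(U+\kappa\Gamma_{G_k})(x_t,u_t)\big\rangle$.
3. Fit $G_{k+1}$ to the target $\kappa G_k+\nabla m_k$.

If $G_k=\nabla V$, then $\pi_k$ is the usual greedy policy and $\kappa V+m_k$ is the expected λ-return. So the algorithm changes nothing for a scalar critic. At $\lambda=1$ its target is $\nabla J^{\pi_k}$, as in BPTT.

At $\lambda=0$, for a smooth model and critic, differentiating the line integral shows that the target is

$$U_x+\gamma\langle f_x^TG(x')\rangle+\gamma\Big\langle\int_0^1\big((1-s)I+sf_x\big)^TW(x+s(x'-x))\,(x'-x)\,ds\Big\rangle,$$

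evaluated at $u=\pi_k(x)$. This is (2) plus one correction. Sampling $s$ uniformly estimates the correction without bias, using one forward and one backward derivative pass through the critic. For a network with weights $w$, these passes cost $O(\dim w)$.

### B. Convergence with a General Function Approximator

We measure the fitting error by its integral along a transition:

$$r_k=\Gamma_{G_{k+1}}-\kappa\Gamma_{G_k}-(Pm_k-m_k).\tag{15}$$

This is defined even when $m_k$ is not differentiable. If $m_k$ is locally Lipschitz and Step 3 is accurate to within $\eta$ almost everywhere, then $\|r_k\|\le\eta\sup_{x,u}\langle|x'-x|\rangle$.

*Theorem 4:* Let $\lambda\in[0,1]$, and let $\Gamma_{G_0}$ be bounded. If $\|r_k\|\le\varepsilon$ for all $k$, then

$$\limsup_{k\to\infty}\|J^{\pi_k}-J^*\|\le\frac{6\gamma\varepsilon}{(1-\gamma)^2}.$$

If $\varepsilon=0$, then $\|J^{\pi_k}-J^*\|=O(k^2\gamma^k)$.

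*Proof:* As in Lemma 3, we separate a potential from a remainder. Put $V_0=0$, $R_0=\Gamma_{G_0}$, and

$$V_{k+1}=\kappa V_k+m_k,\qquad R_{k+1}=\kappa R_k+r_k.$$

By (15) and induction, $\Gamma_{G_k}=PV_k-V_k+R_k$. Also,

$$\limsup\|R_k\|\le\frac\varepsilon{1-\kappa},\qquad\limsup\|R_{k+1}-R_k\|\le2\varepsilon.\tag{16}$$

Since $V_k(x)$ does not depend on $u$, the policy $\pi_k$ minimises $U+\gamma R_k+\gamma PV_k$.

Let a subscript $\pi$ denote evaluation at $u=\pi(x)$, and let $P_k$ be the transition operator of $\pi_k$. Define

$$\delta_k=(U+\kappa R_k+\gamma PV_k)_{\pi_k}-V_k,\qquad s_k=\sup\delta_k,\qquad t_k=\sup(V_k-J^*).$$

Step 2 says that $(1-\gamma\lambda P_k)m_k=(U+\kappa\Gamma_{G_k})_{\pi_k}$. With (14), this gives

$$V_{k+1}-V_k=(1-\gamma\lambda P_k)^{-1}\delta_k.\tag{17}$$

First we bound $s_k$. Comparing the greedy policy $\pi_{k+1}$ with $\pi_k$,

$$\begin{aligned}\delta_{k+1}&\le(U+\kappa R_{k+1}+\gamma PV_{k+1})_{\pi_k}-V_{k+1}+2(\gamma-\kappa)\|R_{k+1}\|\\&\le\delta_k-(1-\gamma P_k)(V_{k+1}-V_k)+\kappa\|R_{k+1}-R_k\|+2(\gamma-\kappa)\|R_{k+1}\|.\end{aligned}$$

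By (17), the first two terms equal $\gamma(1-\lambda)P_k(1-\gamma\lambda P_k)^{-1}\delta_k$. This operator is $\kappa$ times a Markov operator. Therefore

$$s_{k+1}\le\kappa s_k+\kappa\|R_{k+1}-R_k\|+2(\gamma-\kappa)\|R_{k+1}\|.\tag{18}$$

By (14) and (16),

$$\limsup s_k\le\frac{2(\kappa+\gamma\lambda)\varepsilon}{1-\kappa}\le\frac{4\gamma\varepsilon}{1-\kappa}.$$

Next we bound $t_k$. Greediness gives

$$V_k+\delta_k\le\inf_u(U+\gamma PV_k)+(2\gamma-\kappa)\|R_k\|.$$

By Bellman's equation, the infimum is at most $J^*+\gamma t_k$. Equation (17) gives $V_{k+1}\le V_k+\delta_k+\gamma\lambda s_k/(1-\gamma\lambda)$. Hence

$$t_{k+1}\le\gamma t_k+(2\gamma-\kappa)\|R_k\|+\frac{\gamma\lambda}{1-\gamma\lambda}s_k.\tag{19}$$

Finally, $J^{\pi_k}-V_k=(1-\gamma P_k)^{-1}\big(\delta_k-\kappa(R_k)_{\pi_k}\big)$, so

$$0\le J^{\pi_k}-J^*\le t_k+\frac{s_k+\kappa\|R_k\|}{1-\gamma}.\tag{20}$$

Combining these bounds, and using (14) and $\kappa\le\gamma$,

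$$\limsup\|J^{\pi_k}-J^*\|\le\frac1{1-\gamma}\Big(\frac{2\gamma\varepsilon}{1-\kappa}+\frac{4\gamma\varepsilon}{(1-\kappa)(1-\gamma\lambda)}\Big)\le\frac{6\gamma\varepsilon}{(1-\gamma)^2}.$$

If $\varepsilon=0$, then $\|R_k\|\le\gamma^k\|R_0\|$. For $k\ge1$, equations (18) and (19) give $s_k\le Ck\gamma^k$ and $t_k\le Ck^2\gamma^k$, and (20) completes the proof. ■

### C. Discussion

Theorem 4 applies to the plant of Section IV-C, where no such error bound can keep the ordinary DHP critic from diverging. Taking a constant sequence of critics also shows that every fixed point of Algorithm 1 with bounded $\Gamma_G$ has a globally optimal greedy policy. False solutions like those of Theorem 3(b) cannot occur.

The theorem also quantifies the observation in [1] that the greedy policy depends on the critic mainly through its gradient. Consider a deterministic plant with time step $h$, speed at most $\bar v$ and $\gamma=e^{-\rho h}$. A DHP target differs from the critic by order $h$, so the natural scale for the fitting error is $\eta h$. Then $\varepsilon\le\eta\bar vh^2$. Since $\gamma h^2/(1-\gamma)^2\le\rho^{-2}$, the limiting loss is at most

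$$6\,\bar v\,\eta/\rho^2$$

for every $h$. For errors of size $\eta h$ in the values, the classical bound [15], [16] is $2\gamma\eta h/(1-\gamma)^2$, which grows like $1/h$.

## VI. Conclusions

For a perfect critic and a greedy policy, the stability of continuous-time DHP is a kinematic dynamo problem. This gives global convergence in one and two dimensions. From three dimensions onwards it gives divergence and false solutions, without any approximation or sampling error. Conservative VGL(λ) removes this failure, agrees with VGL(λ) on scalar critics, and has a global performance bound for any function approximator.

The results concern discounted problems with an infinite horizon. Theorem 1 leaves open the borderline case $\Lambda=\rho$, and we have not matched the constant $4$ of Theorem 2 with the constant $R$ of Theorem 3. Theorem 4 bounds the effect of fitting errors. It does not assert that a particular network or on-line weight update makes those errors small.
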